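# Near-Optimal Privacy-Preserving Filtering of Gaussian and Poisson Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that publishes statistics of $m$ sensor signals under differential privacy can use a public model of these signals to reduce its error. Existing designs do so with a linear pre-filter, Gaussian noise and an equalizer. We characterize the least mean square error over *all* $(\epsilon,\delta)$-differentially private mechanisms, for every linear filter over a finite horizon, when an individual can change each signal by at most one in $\ell_1$ norm. The $N$ input samples are either jointly Gaussian, or independent Poisson counts with rates at least $1/N$. The optimum is given by the Wiener filtering formula, with the sensitivity computed only over perturbations that preserve the law of the input. For $\epsilon\le1$ and $\delta\le1/(10N)$, our bounds match up to powers of $\epsilon^{-1}\ln(1/\delta)$, an additive $O(N\delta)$ times the output variance, and a factor $m^{o(1)}$ in the Poisson case. For causal filters and inputs that are independent over time, the upper bound is attained in real time, although not necessarily in polynomial time. Up to the same losses, we deduce that for white inputs of variance $\lambda\in[1/m,1]$, the largest gain of nonlinear over linear pre-filters is $\sqrt{m/\lambda}$.

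## I. Introduction

Networks of motion detectors or traffic counters produce signals from which individuals can be tracked. Differential privacy [1] limits what the statistics computed from these signals reveal, and the designer must then keep the resulting error small. Building on [2], Le Ny [3] studied this problem for multi-input multi-output filters, where one individual can affect every sensor. His mechanisms apply a linear pre-filter, add noise calibrated to its sensitivity, and estimate the desired output.

When the input statistics are public, [3, Section VI] uses a Wiener filter as the estimator, which gives the Linear Mean Square (LMS) mechanism. For integer-valued inputs it proposes a nonlinear decision-feedback equalizer. This leaves open how accurate a private mechanism can be for a given input model, and what its architecture should be. The difficulty is that privacy is required for all inputs, whereas accuracy is only required for likely ones.

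We answer both questions for Gaussian and Poisson inputs, up to the losses stated in Theorem 1. The LMS error formula describes the best nonlinear mechanism once the sensitivity is redefined: one pays only for random pairs of nearby inputs that both follow the public model. A matching mechanism moves the input to a nearby typical signal before filtering it. As in Witsenhausen's counterexample [4], linear designs can be far from optimal even with Gaussian inputs and a quadratic cost.

For worst-case inputs, the optimal error of linear queries is described by convex geometry and factorization norms [5]–[7], and Gaussian noise is nearly optimal among unbiased mechanisms [8]. These lower bounds do not apply under a fixed input law. The idea of calibrating noise on a set of well-behaved inputs comes from propose-test-release [9] and restricted sensitivity [10], and an online version appears in [11]. Independence is known to give square-root savings under user-level privacy [12], [13], where the mechanism knows which records belong to each user. Private Bayesian mean estimation and regression are studied in [14]. To our knowledge, no earlier work characterizes the optimal error of an arbitrary linear query under either of our models.

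Section II states the problem, and Section III defines the new sensitivity and gives the main theorem. Section IV proves the lower bound by extracting a linear pre-filter from an arbitrary mechanism. Section V constructs the matching mechanism. Section VI determines how much nonlinear processing can gain before and after the noise is added.

**Notation:** $|\cdot|$ is the Euclidean norm, $|x|_W^2=x^TWx$, and $\|\cdot\|_F$ is the Frobenius norm. $G_a$ is column $a$ of a matrix $G$. For a time interval $I$, $u_I$ and $G_I$ are the corresponding samples and columns. Vectors are extended by zeros when needed. The letter $C$ and the symbol $O(\cdot)$ refer to universal constants.

## II. Problem Statement

### A. Generic Scenario

There are $m$ sensors observed at times $0,\dots,T-1$. The input $u=(u_{i,t})$ has $N=mT$ coordinates. Its law $\mu$ is public, has mean $\bar u$ and covariance $P$, and is of one of two types.

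- **(G)** $u$ is Gaussian, with arbitrary $P\succ0$. Mechanisms are defined on $\mathbb R^N$.
- **(P)** The coordinates $u_a$ are independent Poisson variables with rates $\lambda_a\ge1/N$. Mechanisms are defined on $\mathbb N^N$.

In both cases, expanding in independent standardized coordinates gives, for every matrix $L$,
$$\mathbb E|L(u-\bar u)|^4\le4N\big(\mathbb E|L(u-\bar u)|^2\big)^2.\tag{1}$$

The desired output is $Au$, for a nonzero matrix $A$, and its variance is $\sigma_A^2=\mathrm{Tr}(APA^T)$. A causal filter corresponds to a block lower triangular $A$. The error of a mechanism $M$ is $\mathbb E|M(u)-Au|^2$, with $u\sim\mu$.

### B. Differential Privacy

The *load* of a signal $v$ on sensor $i$ is $|v_i|_1=\sum_t|v_{i,t}|$. Let $\|v\|=\max_i|v_i|_1$, and call $u,u'$ adjacent if $\|u-u'\|\le1$. For counts, this is exactly the relation of [3] with $k_i=1$. For real signals it is the convex hull of that relation, and it gives every linear system the same sensitivity as in [3].

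**Definition 1.** A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(M(u')\in S)\le e^\epsilon\,\mathbb P(M(u)\in S)+\delta$ for all adjacent $u,u'$ and all measurable $S$.

We write $\mathcal E^*$ for the infimum of the error over all such mechanisms, including nonlinear and non-causal ones. Unless stated otherwise,
$$0<\epsilon\le1,\qquad0<\delta\le\frac1{10N},\qquad\ell:=\frac{\ln(1/\delta)}{\epsilon}.$$
In particular $\ell\ge\ln(10N)$. Iterating Definition 1 shows that, if $\|u-u'\|\le j$ for an integer $j$,
$$\mathbb P(M(u')\in S)\le e^{\epsilon j}\big(\mathbb P(M(u)\in S)+j\delta\big).\tag{2}$$

Two vectors at distance at most $s$ satisfy the inequality of Definition 1 after white Gaussian noise of standard deviation $\kappa s$ is added [2]. Here $\kappa=\kappa_{\delta,\epsilon}=(K+\sqrt{K^2+2\epsilon})/(2\epsilon)$, where $K$ is the upper $\delta$-quantile of the standard normal law. We have $1\le\kappa=O(\ell)$.

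### C. Linear Pre-Filters

The sensitivity of a matrix $G$ is $\Delta(G)=\max_{\|v\|\le1}|Gv|$. If $w$ is standard Gaussian noise, the best affine estimate of $Au$ from $Gu+w$ has error
$$\mathcal E(G)=\min_H\big\{\|(A-HG)P^{1/2}\|_F^2+\|H\|_F^2\big\}=\mathrm{Tr}\big[A(P^{-1}+G^TG)^{-1}A^T\big].\tag{3}$$
The best LMS mechanism, with an arbitrary pre-filter and a non-causal smoother, therefore has error
$$\mathcal E_{lms}=\inf\{\mathcal E(G):\Delta(G)\le1/\kappa\}.$$
We will often use the implication
$$P^{-1}+G^TG\preceq c\,(P^{-1}+G'^TG')\ \Longrightarrow\ \mathcal E(G')\le c\,\mathcal E(G).\tag{4}$$

## III. Sensitivity Under an Input Model

### A. Main Result

**Definition 2.** An *$r$-pair* is a random pair $(u,u')$ with the same law as $(u',u)$, such that $u\sim\mu$ and $\|u-u'\|\le r$ almost surely. The *coupling sensitivity* $\Delta_{\mu,r}$ and the associated Wiener error $\Phi_r$ are defined by
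$$\Delta_{\mu,r}(G)^2=\sup_{r\text{-pairs}}\mathbb E|G(u-u')|^2,\qquad\Phi_r=\inf\{\mathcal E(G):\Delta_{\mu,r}(G)\le1\}.$$

Replacing $u'$ by $u$ on an event symmetric in $(u,u')$ preserves exchangeability and the marginal law. We call this operation *truncation*.

**Theorem 1.** *Let $r=\lceil10^3\ell^2\rceil$. Let $\chi=1$ in model (G) and $\chi=\exp(3\sqrt{\epsilon\ln m})$ in model (P). Then, for every $A$,*
$$\frac{\Phi_r}{C\chi\ell^{12}}-N\delta\sigma_A^2\ \le\ \mathcal E^*\ \le\ C\ell^7\Phi_r+C\delta\sigma_A^2.$$
*If $A$ is causal and the vectors $u_0,\dots,u_{T-1}$ are independent, the upper bound is achieved by a mechanism whose output at time $t$ uses only the inputs up to time $t$.*

The two inequalities are Theorems 2 and 3. We keep this value of $r$ throughout. The exponents have not been optimized.

### B. Thinning

For $0\le\theta<1$, define a Markov kernel $u\mapsto U$ that preserves $\mu$.

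- In model (G), let $U=\bar u+\theta(u-\bar u)+\sqrt{1-\theta^2}\,\zeta$, with an independent $\zeta\sim\mathcal N(0,P)$.
- In model (P), keep each event with probability $\theta$, and add fresh Poisson events at rates $(1-\theta)\lambda_a$.

Write $\mathcal T_\theta f(u)=\mathbb E[f(U)\mid u]$. To thin a pair $(u,u')$, use the same $\zeta$ in model (G). In model (P), share the fresh events and the decisions on the common events $\min(u,u')$, and thin the other events independently. In both models $|U_a-U'_a|\le|u_a-u'_a|$, so thinning maps $r$-pairs to $r$-pairs.

**Lemma 1.**

1. *There is an orthogonal decomposition $L^2(\mu)=\bigoplus_{n\ge0}\mathcal H_n$ with $\mathcal T_\theta=\theta^n$ on $\mathcal H_n$. The space $\mathcal H_0$ consists of the constants, and $\mathcal H_1$ of the linear functions of $u-\bar u$.*
2. *If $\theta=1/B$ for an integer $B\ge2$, there is a kernel $u\mapsto(U_1,\dots,U_B)$ that maps $\mu$ to $\mu^{\otimes B}$ and for which each $U_j$ is a thinning of $u$.*
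3. *We have $U-U'=\theta(u-u')+\xi-\xi'$. Given $(u,u')$, the vector $\xi$ is centered and independent of $(U',\xi')$, and $\xi'$ is centered and independent of $(U,\xi)$. Both vanish in model (G). In model (P), $\xi-\xi'$ has covariance $\theta(1-\theta)\,\mathrm{diag}(|u_a-u'_a|)$.*

*Proof.* Part 1 is Mehler's formula for the Hermite and Charlier expansions [15], [16].

For part 2 in model (P), assign each event to one of $B$ classes uniformly at random, and add independent fresh events to each class. In model (G), let $U_j=\bar u+\theta(u-\bar u)+\zeta_j$, where $(\zeta_j)$ is centered Gaussian with covariance $(I_B-\theta^2\mathbf1\mathbf1^T)\otimes P$.

For part 3 in model (P), let $\xi$ and $\xi'$ be the centered counts of the events kept from $(u-u')_+$ and $(u'-u)_+$. ∎

*Remark 1.* In model (G), thinning with $\theta=1/r$ gives $\Delta_{\mu,r}\le r\Delta_{\mu,1}$, so $\Phi_1\le\Phi_r\le r^2\Phi_1$. The characterization can then be stated with adjacent pairs only.

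## IV. A Lower Bound for All Mechanisms

**Theorem 2.** *If an $(\epsilon,\delta)$-differentially private mechanism has error $\mathcal E_M$, then $\Phi_r\le C\chi\ell^{12}(\mathcal E_M+N\delta\sigma_A^2)$.*

As in [7], [8], we start from the fact that privacy bounds a change in the mean output by the output covariance. Here, however, the mean is nonlinear and the covariance depends on the input. We isolate the linear part of the mean by extrapolation, following Pisier's estimate of the $K$-convexity constant [15, Ch. 2]. A second thinning then replaces the covariance by its average.

*Proof.* Subtract $A\bar u$ from the output, project onto the range of $A$, and rescale so that $\sigma_A=1$. The output now has dimension at most $N$. Since $\Phi_r\le1$, we may assume $\mathcal E_M\le1$.

Let $\phi(u)$ and $\Gamma(u)$ be the mean and covariance of $M(u)$ for a fixed input, and let $s(u)=\mathbb E[|M(u)|^2\mid u]$. Then $\mathbb E|\phi|^2\le\mathbb Es\le4$. All functions below are finite outside a $\mu$-null set, which we ignore. Let $L(u-\bar u)$ be the component of $\phi$ in $\mathcal H_1$, and let $\Sigma=\mathbb E\Gamma+\delta I$. By orthogonality,
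$$\|(A-L)P^{1/2}\|_F^2+\mathrm{Tr}\,\Sigma\le\mathcal E_M+N\delta.\tag{5}$$
We will show that
$$\Delta_{\mu,r}(\Sigma^{-1/2}L)^2\le\tau^2,\qquad\text{where }1\le\tau^2=O(\chi r^3\ell^6).\tag{6}$$
The theorem then follows from (3) and (5), with $G=\Sigma^{-1/2}L/\tau$ and $H=\tau\Sigma^{1/2}$.

*Step 1: A bound using the covariance at one endpoint.* Suppose $j=\lceil\|u-u'\|\rceil\le r$. By (2), the law of $M(u')$ is the sum of two measures. The first is at most $e^{\epsilon j}$ times the law of $M(u)$, and the second has mass at most $e^{\epsilon j}r\delta$. Integrate $y\mapsto x^T(y-\phi(u))$ against each and apply the Cauchy–Schwarz inequality. For every vector $x$, this gives
$$|x^T(\phi(u)-\phi(u'))|\le e^{\epsilon j/2}\Big(|x|_{\Gamma(u)}+|x|\sqrt{2r\delta\,(s(u)+s(u'))}\Big).\tag{7}$$

*Step 2: Extracting the linear part.* Let $b=1$ in model (G) and $b=1+\sqrt{\epsilon\ln m}$ in model (P), and put $\theta_0=e^{-b}/r$. Thin a fixed pair at distance at most $r$ with some $\theta\le\theta_0$, and let $j=\lceil\|U-U'\|\rceil$. Then
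$$\mathbb Ee^{\epsilon j}\le e^b.\tag{8}$$
In model (G) this holds because $j\le1$. In model (P), each load $X_i$ of $U-U'$ is binomial with at most $r$ trials, so $\mathbb Ee^{bX_i}\le\exp(r\theta e^b)\le e$. Hence $\mathbb Ee^{\epsilon j}\le(em)^{\epsilon/b}\le e^b$.

Let $d=\lceil\ln(1/\delta)\rceil$. Markov's inequality for polynomials states that $|p'(0)|\le(2d^2/\theta_0)\max_{[0,\theta_0]}|p|$ when $\deg p\le d$. By duality and Carathéodory's theorem, there is a finitely supported signed measure $\nu$ on $[0,\theta_0]$, of total variation $V\le2d^2/\theta_0$, with $\int p\,d\nu=p'(0)$ for all such $p$. By Lemma 1(1),
$$\int\mathcal T_\theta\phi(u)\,d\nu(\theta)=L(u-\bar u)+\rho(u),\qquad\mathbb E|\rho|^2\le4V^2\theta_0^{2d}\le4V^2\delta.$$

Let $\tilde\Gamma$ and $\tilde s$ be the averages of $\mathcal T_\theta\Gamma$ and $\mathcal T_\theta s$ under $|\nu|/V$. Put $q=2r\delta\tilde s+|\rho|^2/V^2$, so that $\mathbb Eq\le12r\delta$. Apply (7) to the thinned pair, average over the thinning and over $|\nu|/V$, and use Cauchy–Schwarz with (8). Whenever $\|u-u'\|\le r$, we obtain
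$$\big(x^TL(u-u')\big)^2\le4V^2e^b\Big(|x|^2_{\tilde\Gamma(u)}+(q(u)+q(u'))|x|^2\Big).$$
Set $W(u)=(\Sigma+\tilde\Gamma(u))^{-1}$ and take $x=W(u)L(u-u')$. Since $\Sigma\succeq\delta I$,
$$|L(u-u')|^2_{W(u)}\le g(u,u'):=4V^2e^b\Big(1+\frac{q(u)+q(u')}{\delta}\Big).\tag{9}$$

*Step 3: Averaging the covariance.* The matrix $X(u)=\Sigma^{1/2}W(u)\Sigma^{1/2}$ lies between $0$ and $I$. Since $\mathbb E\tilde\Gamma\preceq\Sigma$ and inversion is operator convex, $\mathbb EX\succeq I/2$.

Let $B=\lceil32\ln(64N/\delta)\rceil$ and $\theta=1/B$, and draw $U_1,\dots,U_B$ from $u\sim\mu$ as in Lemma 1(2). These inputs are independent. By the matrix Chernoff bound [17], the relation $B^{-1}\sum_jX(U_j)\succeq I/4$ fails with probability at most $Ne^{-B/16}$. Call $u$ *good* if this relation has conditional probability at least $1/2$ given $u$. Then
$$\mathcal T_\theta W(u)\succeq\Sigma^{-1}/8\quad\text{for good }u,\tag{10}$$
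and $u$ is good except with probability $2Ne^{-B/16}$.

Now take an $r$-pair $(u,u')$ and thin it with this $\theta$. Put $h=L(u-u')$ and $\bar g=\mathbb E[g(U,U')\mid u,u']$, so that $\mathbb E\bar g\le100rV^2e^b$. Condition on $(u,u')$ and suppose both are good. We apply (9) at each endpoint of $(U,U')$, using $L(U-U')=\theta h+L\xi-L\xi'$ and Lemma 1(3).

At $U'$, since $\xi$ is centered and independent of $(U',\xi')$, we get $\mathbb E|L\xi|^2_{W(U')}\le\bar g$. By (10), $\mathbb E|L\xi|^2_{\Sigma^{-1}}\le8\bar g$. At $U$, averaging over $\xi'$ gives $\mathbb E|\theta h+L\xi|^2_{W(U)}\le\bar g$. Because $W\preceq\Sigma^{-1}$, it follows that
$$\frac{\theta^2}8|h|^2_{\Sigma^{-1}}\le\mathbb E|\theta h|^2_{W(U)}\le2\bar g+16\bar g.$$

Good pairs thus contribute at most $144B^2\,\mathbb E\bar g$ to $\mathbb E|h|^2_{\Sigma^{-1}}$. By (1), $\mathbb E|h|^4\le1024N$, so the other pairs contribute at most
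$$\delta^{-1}\big(1024N\cdot4Ne^{-B/16}\big)^{1/2}\le1.$$
Since $B,d=O(\ell)$ and $e^{3b}=e^3\chi$, this proves (6). ∎

## V. A Matching Mechanism

Let $D=\lceil200\ell\rceil$ and $r_0=2D+1$. Then $r\ge(4+\ln m)r_0$.

### A. From Couplings to Typical Sets

In model (P) we first discard some columns of the pre-filter.

**Lemma 2.** *In model (P), let $\Delta_{\mu,r}(G)\le1$. Setting some columns of $G$ to zero gives a matrix $G'$ with*
$$\Delta_{\mu,r}(G')\le1,\qquad\mathcal E(G')\le5\mathcal E(G),\qquad\sum_i\max_t|G'_{i,t}|^2\le2.\tag{11}$$

*Proof.* For each sensor $i$, choose rates $\lambda'_a\le\lambda_a$ with total $\Lambda_i=\min\{1,\sum_t\lambda_{i,t}\}$, filling the coordinates in decreasing order of $|G_a|$. Couple a Poisson vector of rates $\lambda'$ on this sensor with itself. To do so, put mass $e^{-\Lambda_i}\lambda'_a$ on each of $(0,e_a)$ and $(e_a,0)$, where $e_a$ is a basis vector, and put the remaining mass on the diagonal.

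Do this independently for all sensors, and add a common Poisson vector of rates $\lambda-\lambda'$. The result is a $1$-pair, so $(2/e)\sum_a\lambda'_a|G_a|^2\le1$.

Delete the columns with $\lambda'_a=\lambda_a$. A remaining column of sensor $i$ has squared norm at most $\sum_t\lambda'_{i,t}|G_{i,t}|^2$, which gives the last claim. Also $\|(G-G')P^{1/2}\|_F^2\le2$, so $G^TG\preceq2G'^TG'+4P^{-1}$, and (4) gives the second claim. For the first, replace the deleted coordinates in both members of any $r$-pair by a common fresh sample. ∎

Perturbations of independent parts of the input can be superposed.

**Lemma 3.** *Let $\Delta_{\mu,r}(G)\le1$, and partition the coordinates into independent groups. For each group $j$ take an $r_0$-pair with difference $v^j$. If $\sum_j\mathbb E|v^j_i|_1\le r_0$ for every sensor $i$, then $\sum_j\mathbb E|Gv^j|^2\le2$.*

*Proof.* Take the pairs independent, let $v=\sum_jv^j$, and truncate outside the event $\Omega=\{\|v\|\le r\}$. This event does not depend on the signs of the $v^j$, so cross terms vanish and
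$$1\ge\sum_j\mathbb E\big[|Gv^j|^2\mathbf1_\Omega\big]\ge\sum_j\mathbb E|Gv^j|^2\ \mathbb P\big(\|v-v^j\|\le(3+\ln m)r_0\big).$$
Each load of $v-v^j$, divided by $r_0$, is a sum of independent variables in $[0,1]$ with total mean at most $1$. Its exponential has mean at most $e^{e-1}$. By a union bound, each probability above is at least $1-e^{e-4}>1/2$. ∎

The next lemma turns a bound on averages into a uniform bound on large sets. For weights $\pi_i\ge0$, write $|v|_\pi=\sum_i\pi_i|v_i|_1$.

**Lemma 4.** *Let $\Delta_{\mu,r}(G)\le1$, and in model (P) let $G$ also satisfy the last bound in (11). Take a family of disjoint time intervals $I$. Assume that the inputs are independent over time, or that the family consists of the whole horizon.*

*Then there are weights $\pi_i\ge0$ and $c_I>0$, with $\sum_i\pi_i\le3$ and $\sum_Ic_I\le3$, and compact sets $Z_I$ with $\mathbb P(u_I\notin Z_I)\le2\delta^5$, such that*
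$$|G_I(z-z')|^2\le16B^2\big(c_I+|z-z'|_\pi\big)\tag{12}$$
*for all $z,z'\in Z_I$ with $\|z-z'\|\le r_0$. Here $B=\lceil250\ln(1/\delta)\rceil$.*

*Proof.* Lemma 3 bounds a linear objective over a convex set of couplings, under $m$ linear constraints. The trivial pairs satisfy these constraints strictly. Lagrange duality therefore gives $\pi_i,c_I\ge0$ with $r_0\sum_i\pi_i+\sum_Ic_I\le2$, such that every $r_0$-pair on $I$ with difference $v$ satisfies
$$\mathbb E|G_Iv|^2\le c_I+\mathbb E|v|_\pi.\tag{13}$$
Add $1/T$ to each $c_I$. In model (P), also add $\max_t|G_{i,t}|^2$ to $\pi_i$. Then (13) still holds, as do the stated bounds on the sums.

Fix $I$, and let $\mu_I$ be the law of $u_I$. Let $\mathcal C$ be the closed symmetric set of pairs with $\|z-z'\|\le r_0$ for which the left side of (12) is at least the right side. We claim that every coupling of $\mu_I$ with itself gives $\mathcal C$ mass at most $\delta^5$.

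Otherwise, symmetrize the coupling and condition on $\mathcal C$. The resulting pair $(z,z')$ has marginal density at most $\delta^{-5}$ with respect to $\mu_I$. Thin it with $\theta=1/B$, obtaining $(U,U')$ with marginal density $f$. Relative entropy decreases under the kernel of Lemma 1(2), and it is superadditive when the reference measure is a product. Hence the relative entropy of $f\mu_I$ with respect to $\mu_I$ is at most $5\ln(1/\delta)/B\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

Let $v=z-z'$ and $\tilde v=U-U'$. By Lemma 1(3) and the definition of $\mathcal C$,
$$\mathbb E\big[|G_I(\tilde v-\theta v)|^2\mid z,z'\big]\le\theta|v|_\pi\le\theta^3|G_Iv|^2/16.$$
So, except with probability $\theta/4\le1/10$,
$$|G_I\tilde v|^2\ge\theta^2|G_Iv|^2/4\ge4\big(c_I+|\tilde v|_\pi\big).\tag{14}$$

Keep $(U,U')$ only when (14) holds, and then only with probability $\min\{1,1/f(U)\}\min\{1,1/f(U')\}$. The measure kept is symmetric, has mass at least $7/10$, and has marginals at most $\mu_I$. Completing it on the diagonal gives an $r_0$-pair whose difference satisfies $\mathbb E|G_I\tilde v|^2-\mathbb E|\tilde v|_\pi\ge2.8\,c_I$. This contradicts (13) and proves the claim.

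We now use Kellerer's duality theorem [18]. For a closed set $\mathcal C$, the largest mass of $\mathcal C$ under a coupling equals the infimum of $\mu_I(S)+\mu_I(S')$ over Borel sets such that every $(z,z')\in\mathcal C$ has $z\in S$ or $z'\in S'$. Choose such sets with total measure less than $2\delta^5$. Inner regularity gives a compact $Z_I$ of the required measure outside $S\cup S'$. ∎

### B. Mechanism and Performance

We may assume $\sigma_A=1$. Choose $G$ with $\Delta_{\mu,r}(G)\le1$ and $\mathcal E(G)\le\Phi_r+\delta\ell^{-7}$. In model (P), replace it by the matrix of Lemma 2. Let $H$ attain the minimum in (3), and let $H_t$ be its rows for time $t$.

For real-time operation we use the dyadic decomposition of [19], [20]. It consists of pairs $(I,O)$ of an input interval and an output interval, arranged in levels.

- Level $0$ contains the pairs $(\{t\},\{t\})$.
- Level $j\ge1$ contains the left and right halves of the dyadic intervals of length $2^j$, restricted to the horizon. Pairs with empty $O$ are omitted.

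Every $(s,t)$ with $s\le t$ lies in exactly one set $I\times O$. There are at most $2T$ pairs and $n_L=O(\ell)$ levels. Without the real-time requirement, assign all outputs to time $T-1$ and use a single pair, with $I$ the whole horizon.

Apply Lemma 4 to the input intervals of each level, and define
$$R_t(u)=\max_{\text{levels}}\ \min_{z_I\in Z_I}\Big\|\sum_{I\subseteq[0,t]}(u_I-z_I)\Big\|,$$
where the sum runs over one level. This statistic changes by at most $1$ between adjacent inputs. Put $S^2=48n_LB^2(1+r_0)=O(\ell^4)$ and $\sigma=\kappa_{\delta/2,\epsilon/2}S$.

The mechanism draws a Laplace variable $\eta$ of scale $4/\epsilon$. At each time $t$ it proceeds as follows.

1. **Test.** Draw a Laplace variable $\eta_t$ of scale $8/\epsilon$. If $R_t(u)+\eta_t\ge D/2+\eta$, halt and publish the prior mean from now on.
2. **Projection.** For each $I$ ending at $t$, choose $z_I\in Z_I$ minimizing $|u_I-z_I|_\pi$ subject to $\|u_I-z_I\|\le D$. Break ties by a fixed measurable rule. If there is no feasible point, take $z_I=\bar u_I$.
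3. **Perturbation.** Form $y_I=G_I(z_I-\bar u_I)+\sigma w_I$, with independent standard Gaussian vectors $w_I$.
4. **Estimation.** Project $\sum_{(I,O):\,t\in O}H_ty_I$ onto the ball of radius $1/\delta$, add $(A\bar u)_t$, and publish the result.

**Theorem 3.** *This mechanism is $(\epsilon,\delta)$-differentially private and has error at most $C\ell^7\Phi_r+C\delta\sigma_A^2$. The single-pair version applies to every $A$ in both models. The dyadic version applies when $A$ is causal and the inputs are independent over time.*

*Proof. Privacy.* Step 1 is the AboveThreshold algorithm, so its halting time is $\epsilon/2$-differentially private [21, Theorem 3.23]. All the Laplace variables are at most $D/5$ in absolute value, except with probability $(T+1)e^{-\epsilon D/40}\le\delta^4$. In that case $R_t(u)\le D-1$ at all times before halting.

Fix a value of the halting time with this property, possibly "never", and let $u'$ be adjacent to $u$. Then $R_t(u')\le D$ at the same times. At the last such time, the minimizers defining $R_t$ are feasible in Step 2. So in each level, the processed intervals satisfy $\sum_I|u_I-z_I|_\pi\le3D$, and the same holds for $u'$. Consequently
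$$\|z_I-z'_I\|\le r_0,\qquad\sum_I|z_I-z'_I|_\pi\le3r_0.$$
Summing (12) over intervals and levels shows that the vectors perturbed in Step 3 differ by at most $S$ in total. Given this halting time, the outputs therefore satisfy the privacy inequality with parameters $(\epsilon/2,\delta/2)$. Summing over halting times gives parameters $(\epsilon,\delta/2+\delta^4)$.

*Accuracy.* Except with probability $2\delta^4$, every $u_I$ lies in $Z_I$ and all Laplace variables are at most $D/5$ in absolute value. Then $R_t=0$ throughout, the mechanism does not halt, and (12) would allow any tie in Step 2. We fix the rule so that $z_I=u_I$ whenever $u_I\in Z_I$.

Consider the estimate obtained with $z_I=u_I$, without halting and without the projection onto the ball. It equals the causal part of $HG$ applied to $u-\bar u$, plus independent noise of total variance at most $n_L\sigma^2\|H\|_F^2$. In the single-pair version the causal part is $HG$ itself. In the dyadic version, $A$ is causal and $P$ is block diagonal, so taking the causal part cannot increase $\|(A-HG)P^{1/2}\|_F$. This estimate thus has error $O(\ell^7)\mathcal E(G)$.

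Write $y=A(u-\bar u)$. Projection onto the ball increases the distance to $y_t$ by at most $(|y_t|-1/\delta)_+$. By (1),
$$\sum_t\mathbb E(|y_t|-1/\delta)_+^2\le\delta^2\,\mathbb E|y|^4\le\delta.$$
Finally, the exceptional event contributes at most $2(8N\delta^4)^{1/2}+4T\delta^2=O(\delta)$. ∎

This completes the proof of Theorem 1.

## VI. Linear Versus Nonlinear Pre-Filters

### A. Nonlinear Equalizers

We first show that nonlinear processing after the noise, such as the decision feedback of [3], improves little on the best LMS design. The proof is a discrete version of the van Trees inequality [22].

**Theorem 4.** *If $\Delta(G)\le1/\kappa$, every estimator based on $Gu+w$ has error at least $\mathcal E_{lms}/3$.*

*Proof.* In model (G) the Wiener estimate is optimal. In model (P), put $J=G^TG$, $y=Gu+w$ and
$$\zeta_a=1-\frac{u_a}{\lambda_a}\exp\big(-G_a^Tw-J_{aa}/2\big).$$
A change of variable gives $\mathbb E[\zeta_a\psi(u,y)]=\mathbb E[\psi(u,y)-\psi(u+e_a,y)]$. Taking for $\psi$ the estimation error $Au-\hat y(y)$ yields $\mathbb E[\psi\zeta^T]=-A$. The error is therefore at least $\mathrm{Tr}(A\mathcal I^{-1}A^T)$, where
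$$\mathcal I=\mathbb E[\zeta\zeta^T]=J'+\mathrm{diag}(e^{J_{aa}}/\lambda_a),\qquad J'_{ab}=e^{J_{ab}}-1.$$
The matrix $J'$ is positive semidefinite by the Schur product theorem.

An extreme point $v$ of the ball $\|v\|\le1$ has one entry $\pm1$ per sensor. Averaging over its signs shows that $\sum_{a\in\mathrm{supp}\,v}J_{aa}\le\kappa^{-2}$. Since $|e^x-1-x|\le x^2$ for $|x|\le1$, and $J_{ab}^2\le J_{aa}J_{bb}$,
$$v^TJ'v\le\kappa^{-2}+\kappa^{-4}\le2\kappa^{-2}.$$
Thus $(J'/2)^{1/2}$ has sensitivity at most $1/\kappa$, and $\mathcal I\preceq3(P^{-1}+J'/2)$. ∎

### B. The Largest Possible Gain

Let $\varrho=\max_{\|v\|\le1}|P^{-1/2}v|$ be the size of one individual's contribution, measured in standard deviations. For $P=\lambda I$ it equals $\sqrt{m/\lambda}$.

**Theorem 5.** *Assume model (G), or model (P) with all rates equal to some $\lambda\le1$. For every $A$,*
$$\mathcal E_{lms}\le96\,\kappa^2\lceil\varrho\rceil\,\Phi_r\le C\chi\ell^{14}\lceil\varrho\rceil\,\big(\mathcal E^*+N\delta\sigma_A^2\big).$$

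*Proof.* The second inequality is Theorem 2. Let $n=\lceil\varrho\rceil$ and $\Delta_{\mu,r}(G)\le1$. By (4), it suffices to find a matrix of sensitivity at most $1$ whose Wiener error is at most $96n\,\mathcal E(G)$.

*Model (G).* Whiten the input. The adjacency ball becomes a symmetric convex set $\mathcal K$ of Euclidean radius at most $n$, and $G^TG$ becomes $J=P^{1/2}G^TGP^{1/2}$. Let $E$ be a matrix with at most $n$ columns, all in $\mathcal K/n$. Set $Q=(I+EE^T)^{-1}$ and $Y=I-Q$.

Take independent vectors $\xi\sim\mathcal N(0,(I+E^TE)^{-1})$ and $z\sim\mathcal N(0,I-Y/48)$, and let $v=E\xi/\sqrt{12}$. The covariance of $v$ is $Y/12$, so $z\pm v/2$ is an exchangeable pair of standard Gaussian vectors. We have $v\in\mathcal K$ unless $\sum_j|\xi_j|>\sqrt{12}\,n$, which has probability at most $1/12$. Also $\mathbb E(v^TJv)^2\le3(\mathbb Ev^TJv)^2$. Truncating to $v\in\mathcal K$ therefore retains at least half of $\mathbb Ev^TJv$, and
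$$\mathrm{Tr}(JY)\le24.\tag{15}$$

Build $E$ greedily, each time appending a column $a\in\mathcal K/n$ that maximizes $a^TQJQa$. By the Sherman–Morrison formula, this increases $\mathrm{Tr}(JY)$ by
$$\frac{a^TQJQa}{1+a^TQa}\ge\frac12\,a^TQJQa.$$
By (15), the maximum is at most $48/n$ at one of the first $n$ steps. At that step, $J'=QJQ/(48n)$ satisfies $v^TJ'v\le1$ on $\mathcal K$. Moreover $YJY\preceq24I$ by (15), so
$$I+J\preceq I+2YJY+2QJQ\preceq96n(I+J').$$
The claim follows from (4).

*Model (P).* First replace $G$ by the matrix of Lemma 2. Call a set of coordinates a *pattern* if it has at most one coordinate per sensor. Choose disjoint patterns $\mathcal A_1,\dots,\mathcal A_n$ greedily, each maximizing $|G\mathbf1_{\mathcal A}|$ among the patterns still available. Let $G'$ be $G$ with their columns deleted. Then
$$\Delta(G')\le2|G\mathbf1_{\mathcal A_n}|,\qquad\|(G-G')P^{1/2}\|_F^2\le2n.\tag{16}$$

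Consider one of these patterns $\mathcal A$, of size $s\ge1$. Draw independent Poisson variables $X,X'$ of mean $s\lambda$, and a sequence of independent uniform points of $\mathcal A$. The counts of the first $X$ and of the first $X'$ points form an exchangeable pair. Truncate it outside $\Omega=\{\|v\|\le r_0\}$, where $v$ is its difference. Use this pair with probability $\sqrt{s/m}$, and the trivial pair otherwise.

The expected load on each sensor is at most $\sqrt{2\lambda/m}$. By symmetry among the coordinates of $\mathcal A$ and Jensen's inequality, the final difference $\tilde v$ satisfies
$$\mathbb E|G\tilde v|^2\ge\sqrt{\frac sm}\,\frac{|G\mathbf1_{\mathcal A}|^2}{s^2}\,\mathbb E\big[(X-X')^2\,\mathbb P(\Omega\mid X,X')^2\big].$$
We have $\mathbb E(X-X')^2=2s\lambda$, $\mathbb E(X-X')^4\le14m^2$ and $\mathbb P(\Omega^c)\le2me^{2-r_0}$. Since $\lambda\ge1/N$ and $r_0\ge400\ln(10N)$, the last expectation is at least $s\lambda$. Hence $\mathbb E|G\tilde v|^2\ge|G\mathbf1_{\mathcal A}|^2/n^2$.

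Because $n\sqrt{2\lambda/m}\le r_0$, Lemma 3 applies to the $n$ patterns. It gives $|G\mathbf1_{\mathcal A_n}|^2\le2n$. By (16), $G'/\sqrt{8n}$ has sensitivity at most $1$, and
$$P^{-1}+G^TG\preceq(1+4n)P^{-1}+2G'^TG'\preceq16n\Big(P^{-1}+\frac{G'^TG'}{8n}\Big).$$
With the factor $5$ of Lemma 2, the total loss is $80n$. ∎

### C. Application to Filtering an Aggregate Count

The factor $\varrho$ cannot be improved beyond logarithms. It is reached by a multi-band filter applied to the total count, with a memoryless limiter as the only nonlinearity.

**Theorem 6.** *Let $m\ge2$, $\lambda\in[1/m,m]$, $0<\epsilon\le1$ and $0<\delta\le1/10$. Let the $u_{i,t}$ be independent, either all Poisson or all Gaussian, with mean and variance $\lambda$. There is a causal single-output finite impulse response filter, of length $2p-1=m^{O(1)}$, with the following properties.*

1. *Over any horizon $T\ge4p$, every estimator based on $Gu+w$ with $\Delta(G)\le1/\kappa$ has error at least $m^2/162$ per time step on average.*
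2. *A real-time mechanism, $(\epsilon,\delta)$-differentially private over the infinite horizon, has error at most $C\kappa^2m^{3/2}\lambda^{1/2}\ln m$ at every time step.*

*Proof.* Let $n=\lceil m/\lambda\rceil$. By Linnik's theorem [23] there is a prime $p=m^{O(1)}$ with $p\equiv1\pmod{(2nm)^2}$. Let $\mathcal S$ be the subgroup of index $n$ in $(\mathbb Z/p)^\times$. Its order is even, so it contains $-1$. Define
$$R(\tau)=\Big(1-\frac{|\tau|}p\Big)_+\frac1{|\mathcal S|}\sum_{k\in\mathcal S}\cos\frac{2\pi k\tau}p.$$
Then $R(0)=1$. A nontrivial additive character sums to at most $\sqrt p$ in modulus over $\mathcal S$, by the Gauss sum bound [23]. Hence $|R(\tau)|\le1/m$ for $\tau\ne0$.

The Fourier transform $\hat R$ is an average of $|\mathcal S|$ translates of the Fejér kernel. This kernel is nonnegative, its mean square is at least $2p/3$, and its $p$ translates by multiples of $2\pi/p$ sum to $p$. Therefore
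$$0\le\hat R\le2n,\qquad\frac{2n}3\le\sum_\tau R(\tau)^2\le2n.\tag{17}$$
Let $f$ have impulse response $R(t-p+1)$. The desired output is $f$ applied to $s_t=\sum_iu_{i,t}$.

*Linear pre-filters.* Let $F$ be the $T\times T$ Toeplitz matrix of $f$. Let $E$ be the $N\times T$ matrix that copies a scalar signal to all sensors, so that $A=FE^T$. By (17), $F$ has operator norm at most $2n$, and $nT/3\le\|F\|_F^2\le2nT$.

Put $Y=EF^T/(2nm)$. Each column of $E$ has unit loads, so $\|GE\|_F^2\le T$. It follows that
$$\mathrm{Tr}(AY)\ge\frac T6,\qquad\mathrm{Tr}\big[Y^T(P^{-1}+G^TG)Y\big]\le\frac T{2\lambda nm}+\frac T{m^2}\le\frac{3T}{2m^2}.$$
Cauchy–Schwarz and (3) give $\mathcal E(G)\ge Tm^2/54$. Part 1 follows from Theorem 4, whose proof uses only that $\kappa\ge1$.

*The limiter.* By the Fejér–Riesz theorem, $f=hg$ for causal finite impulse response filters $g,h$, where $g$ has autocorrelation $R$ and $h$ has unit energy. Saturate $s_t$ to the interval $[m\lambda-\beta,m\lambda+\beta]$, with $\beta=c\sqrt{m\lambda}\ln m$ and $c$ a large constant. Then apply $g$, add white Gaussian noise, and apply $h$.

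For adjacent inputs, the difference $x$ of the saturated signals satisfies $|x_t|\le2\beta$ and $\sum_t|x_t|\le m$. Thus
$$\|gx\|_2^2=\sum_{t,t'}x_tx_{t'}R(t-t')\le(2\beta+1)m.$$
Noise of variance $\kappa^2(2\beta+1)m$ ensures privacy, and it contributes at most this amount to the error at each step.

Since $m\lambda\ge1$, Bernstein's inequality gives $\mathbb P(|s_t-m\lambda|\ge y\sqrt{m\lambda})\le2e^{-y/3}$ for $y\ge1$. The part of $s_t$ removed by the limiter therefore has second moment at most $36m\lambda\,m^{-c/3}$. The impulse response of $f$ has $\ell_1$ norm at most $2p=m^{O(1)}$. For large $c$, saturation thus adds at most $1$ to the error. ∎

At $\lambda=1/m$, when the network records one event per period on average, the limiter reduces the error from order $m^2$ to order $\kappa^2m\ln m$.

## VII. Conclusion

Within the losses of Theorem 1, the optimal private error for Gaussian and Poisson inputs is a Wiener filtering error, with the sensitivity measured on pairs that preserve the input law. Large gains require nonlinear processing before the noise is added. Under the hypotheses of Theorem 5 these gains are at most of order $1+\varrho$, up to the same losses, and Theorem 6 shows that this order is reached.

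Our general mechanism relies on typical sets obtained by duality, and we do not give an efficient way to compute them. We also leave open whether the factor $\chi$ can be removed, and what the optimal real-time error is for Gaussian inputs that are correlated over time.
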